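# Minimax risk bounds for bounded sparse meta-models with two-level inputs and interactions of all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk bounds of Kamari, Huet and Taupin for the RKHS ridge group sparse estimator charge $d/n$ for each of the $s$ terms of a Hoeffding decomposition, where $d$ is the number of inputs and $n$ the sample size. We determine how far this price can be lowered when the inputs are independent uniform signs and the regression function is bounded by one. The errors may be Gaussian or belong to the family studied by these authors. For $d\ge\log n$ and $s\le 2^{d/2}$, the minimax $L^2$ risk and empirical $L^2$ risk equal
$$\min\Big\{1,\ \frac{sd}{n},\ s^{1/3}\Big(\frac dn\Big)^{2/3}+\sqrt{\frac sn}\Big\},$$
up to a constant in the lower bound and a factor of order $\log s\sqrt{\log\log s}$ in the upper bound. Consistent estimation therefore takes about $d\sqrt s+s$ observations, rather than $ds$. The ridge group sparse estimator does not achieve this improvement in $L^2$ risk.

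## 1 Introduction

We observe $n\ge2$ independent copies $(X_i,Y_i)$ of a pair satisfying
$$Y=m(X)+\varepsilon, \tag{1}$$
where $X=(X_1,\dots,X_d)$ has independent coordinates with a known law. The error is independent of $X$. It is a variable with density $\pi_\alpha(x)\propto\exp(-|x|^\alpha)$, $\alpha\ge2$, rescaled to have variance one.

Denote by $\mathcal P$ the collection of non-empty subsets of $\{1,\dots,d\}$, called groups. The Hoeffding decomposition of $m$ is $m=m_0+\sum_{v\in\mathcal P}m_v$, and its support is $S_m=\{v\in\mathcal P:m_v\neq0\}$.

Kamari, Huet and Taupin (2020) estimate this decomposition in a reproducing kernel Hilbert space (RKHS) when $\alpha>2$, extending the Gaussian results of Huet and Taupin (2017). Under assumptions that limit the sparsity, they state oracle inequalities whose remainder at a function $f$ has order
$$\sum_{v\in S_f}\nu_{n,v}^2+\frac{d|S_f|}{n}. \tag{2}$$
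Here $\nu_{n,v}^2$ is the rate for a single component. The second term pays for locating each active group among $2^d-1$ candidates. We ask whether every group must be paid for separately when $m$ is bounded. Several earlier works bear on this question.

Koltchinskii and Yuan (2010) work under a global boundedness condition. Their remainder still contains the number of active components times the logarithm of the number of candidates. So does that of Tan and Zhang (2017) for exactly sparse models.

Raskutti, Wainwright and Yu (2012) found the minimax rates for sparse additive models. They also showed that global boundedness gives faster upper bounds for additive Sobolev models with many components. Their models have no interactions.

Eskenazis and Ivanisvili (2022) and Eskenazis, Ivanisvili and Streck (2023) exploit boundedness for functions on $\{-1,1\}^d$ with interactions of limited order. Their bounds grow at least exponentially with that order.

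Haviv and Regev (2015) allow all orders, for functions on $\{-1,1\}^d$ with values in $\{0,1\}$ and $s$ non-zero terms. They proved that exact identification from noiseless random observations is possible with $O(ds\log s)$ observations and requires $\Omega(s(d-\log_2s))$.

We study uniform two-level inputs with interactions of all orders. Remark 1 explains why this case is the natural test of the second term in (2). For bounded $m$, we show that $sd/n$ is optimal up to an explicit sparsity threshold. Beyond the threshold it can be improved by a power of $n$, and we find the optimal rate up to a logarithmic factor. The proofs rest on:

- two families of bounded sparse functions, which give the two new terms in the lower bound;
- an inequality that forces the active groups of a bounded function to satisfy many short relations under symmetric difference, so that most of them are cheap to describe once a few are known.

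Section 2 defines the model and the estimators. Section 3 states the results, and Section 4 presents the main arguments. The proofs are in Sections 5 to 8.

## 2 Meta-modelling and the two estimators

The letters $c,C$ denote positive constants that depend at most on $\alpha$ and may change from line to line. We write $\|f\|_2^2=Ef(X)^2$ and $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$.

### 2.1 RKHS construction

From now on, $X$ is uniform on $\{-1,1\}^d$. Applied to the kernel $1+xx'$, the construction of Durrande et al. (2013) gives the centered kernel $k_0(x,x')=xx'$. The space $\mathcal H_v$ is then spanned by $\chi_v(x)=\prod_{a\in v}x_a$. With $\chi_\emptyset=1$, every function has the Hoeffding decomposition
$$f=\sum_{v\subset\{1,\dots,d\}}\theta_v(f)\chi_v,\qquad \theta_v(f)=E[f(X)\chi_v(X)].$$
Its components satisfy $\|f_v\|_{\mathcal H_v}=\|f_v\|_2=\|f_v\|_n=|\theta_v(f)|$. Since $\mathcal H_v$ has dimension one, $\nu_{n,v}^2=O(1/n)$ and (2) has order $d|S_f|/n$.

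We set $K(f)=\sum_{v\subset\{1,\dots,d\}}|\theta_v(f)|$. Then
$$K(f)\le\sqrt{|S_f|+1}\,\|f\|_2,\qquad K(fg)\le K(f)K(g). \tag{3}$$

**Remark 1.** Suppose that the inputs share an arbitrary law and a centered kernel $k_0$, as in Section 3.1 of Kamari et al. (2020). The unit balls of the spaces $\mathcal H_v$ are bounded in supremum norm, uniformly in $v$ and $d$, only if $k_0(x,x)\le1$. The eigenvalues of $k_0$ then sum to at most one. Let $\omega$ be the largest.

If $\omega<1$, then $\|f_v\|_2^2\le\omega^{|v|}$ on the unit ball. Groups of order above $\log n/\log(1/\omega)$ can be discarded at a squared bias of $1/n$ per active group, and only $\exp(O(\log n\log d))$ groups remain. If $\omega=1$, then $k_0(x,x')=\phi(x)\phi(x')$ almost everywhere, with $\phi$ centered and $\phi^2=1$. Up to recoding the inputs, our model is thus the only one in this family in which high orders are not damped.

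### 2.2 Ridge group sparse estimator

For tuning parameters $\gamma,\mu\ge0$ common to all groups, put $\lambda=\gamma+\mu$. The RKHS ridge group sparse estimator $\widehat f_\lambda$ is any minimizer of
$$\mathcal L(f)=\|Y-f\|_n^2+\lambda\sum_{v\in\mathcal P}|\theta_v(f)|\quad\text{over}\quad\mathcal F=\{f:|\theta_v(f)|\le1\text{ for all }v\in\mathcal P\}.$$
In the present model, the tuning prescribed by Kamari et al. (2020) is common to all groups and satisfies $\lambda\ge10\sqrt{d/n}$.

### 2.3 A penalized estimator on finite nets

For $S\subset\mathcal P$ and $\delta>0$, define $g^{S,\delta}$ by keeping the coefficients of $g$ indexed by $S\cup\{\emptyset\}$ and rounding each toward zero to a multiple of $\delta$. Write $[g]=\max(-1,\min(1,g))$.

For an integer $\kappa\ge1$ and $0<\eta\le1$, let
$$\mathcal G(\kappa,\eta)=\{g_+-g_-:\ 0\le g_\pm\le1,\ Eg_\pm\le\eta,\ K(g_\pm)\le e^\kappa\}.$$
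For integers $1\le\kappa\le2d$, $1\le s\le\min(2^d,e^\kappa)$ and $1\le T\le n$, consider the finite set
$$\mathcal N(s,\kappa,T)=\{[g^{S,1/T}]:\ g\in\mathcal G(\kappa,1),\ |S|\le s\}.$$
Since $\alpha\ge2$, there is $\tau=\tau(\alpha)\ge1$ such that $Ee^{t\varepsilon}\le e^{\tau^2t^2/2}$ for all real $t$. The estimator $\widetilde f$ minimizes
$$\|Y-g\|_n^2+\frac{8\tau^2}{n}\log|\mathcal N(s,\kappa,T)| \tag{4}$$
over all these triples and all $g\in\mathcal N(s,\kappa,T)$. It does not require the sparsity to be known. We make no claim about its computational cost.

## 3 Risk lower and upper bounds

For a class $\mathcal M$, let $R_2(\mathcal M)=\inf_{\bar f}\sup_{m\in\mathcal M}E\|\bar f-m\|_2^2$, where the infimum runs over all estimators in model (1). Define $R_n(\mathcal M)$ in the same way with $\|\cdot\|_n$. Set
$$\mathcal B_s=\{m:\|m\|_\infty\le1,\ |S_m|\le s\},\qquad \rho(s)=\min\Big\{1,\ \frac{sd}n,\ s^{1/3}\Big(\frac dn\Big)^{2/3}+\sqrt{\frac sn}\Big\}.$$

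**Theorem 1.** *For every integer $1\le s\le2^{d/2}$, both $R_2(\mathcal B_s)$ and $R_n(\mathcal B_s)$ are at least $c\rho(s)$.*

**Theorem 2.** *Assume that $\|m\|_\infty\le1$. For every integer $1\le s\le2^d$, with $\kappa=\lceil\log(1+s+K(m))\rceil$,*
$$E\big(\|\widetilde f-m\|_2^2+\|\widetilde f-m\|_n^2\big)\le C\inf_{|S_f|\le s}\|m-f\|_2^2+C\min\Big\{1,\ \frac{s(d+\log n)}n,\ s^{1/3}\Big(\frac{\kappa d}n\Big)^{2/3}+\kappa\sqrt{\frac{s\log(e\kappa)}n}\Big\}.$$

For $m\in\mathcal B_s$, the infimum vanishes and (3) gives $\kappa\le C\log(es)$. The two theorems therefore imply the following.

**Corollary 1.** *If $d\ge\log n$ and $1\le s\le2^{d/2}$, then for $R=R_2$ and for $R=R_n$,*
$$c\rho(s)\le R(\mathcal B_s)\le C\log(es)\sqrt{1+\log\log(es)}\;\rho(s).$$

Whether the logarithmic factor is needed is left open.

In Theorem 2, $m$ need not be sparse, and the sum of the Hilbert norms of its components enters only through its logarithm. This dependence cannot be removed.

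**Proposition 1.** *Let $1\le s\le2^{d/2}$. Let $\mathcal B_s'$ be the class of functions $m$ with $\|m\|_\infty\le1$ such that $\|m-f\|_2^2\le1/n$ for some $f\in\mathcal F$ with $|S_f|\le s$. Then $R_2(\mathcal B_s')$ and $R_n(\mathcal B_s')$ are at least $c\min(sd/n,\,1/\log n)$.*

Thus, in an oracle inequality valid for all bounded $m$, the remainder (2) is optimal whenever it is below $1/\log n$.

The next result shows that the improvement on $\mathcal B_s$ requires a change of estimator.

**Proposition 2.** *Let $3\le s\le2^{d/2}$.*

*(i) If $d\le n/16$, there is $m\in\mathcal B_s$ such that, with probability at least $1-6e^{-d/12}-C/n$,*
$$\|\widehat f_\lambda-m\|_2^2\ge c\min(1,sd/n)\quad\text{for all }\lambda\ge10\sqrt{d/n}.$$

*(ii) If $10\log_2n\le d\le n$ and $sd\ge Cn\log^2n$ with $C$ large enough, there is $m\in\mathcal B_s$ such that, with probability at least $1-2/n$,*
$$\|\widehat f_\lambda-m\|_2^2\ge1/2\quad\text{for all }\lambda>0.$$

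### 3.1 Rate of convergence

Assume that $\log n\le d\le n$ and $s\le2^{d/2}$, and put $s_*=\max(\sqrt{n/d},\,n/d^2)$. Comparing the terms in $\rho(s)$ gives three regimes.

| Sparsity | Order of $\rho(s)$ |
|---|---|
| $s\le s_*$ | $sd/n$ |
| $s_*<s\le d^4/n$ | $\min\{1,\ s^{1/3}(d/n)^{2/3}\}$ |
| $s>\max(s_*,d^4/n)$ | $\min\{1,\ \sqrt{s/n}\}$ |

The middle regime can occur only when $d>n^{1/3}$. Uniform consistency on $\mathcal B_s$ requires $(d\sqrt s+s)/n\to0$, and this condition is sufficient up to powers of $\log s$.

For example, take $d=n^{2/5}$. The regimes change at $s=n^{3/10}$ and $s=n^{3/5}$. At $s=n^{3/5}$ the remainder (2) has order one, whereas $\rho(s)$ has order $n^{-1/5}$. At $s=n^{4/5}$ the minimax risk is $n^{-1/10}$ up to logarithms, but no choice of $\lambda$, even one based on the data, makes $\widehat f_\lambda$ uniformly consistent in $L^2$.

## 4 Main arguments of the proofs

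### 4.1 Sketch of the proofs

We regard subsets of $\{1,\dots,d\}$ as vectors of $\mathbb F_2^d$, so that addition is symmetric difference and $\chi_v\chi_w=\chi_{v+w}$.

The lower bound uses two constructions. In the first, a few inputs select which of several interactions is switched on, and each interaction costs $d$ to identify. In the second, all active groups lie in a small set of inputs, and their signs are chosen to keep the function bounded.

For the upper bound, consider the groups whose coefficients have modulus at least $\delta$. Ignoring logarithms, we show that at most $1/(k\delta^2)$ of them can avoid all relations of length at most $k$. Doubling $k$ repeatedly gives nested families, ending with about $1/\delta$ groups. These last groups cost $d$ each. A group removed at stage $k$ is a sum of about $k$ surviving groups, so it costs only about $k$.

The total description length is therefore about $d/\delta+1/\delta^2$. Balancing this, divided by $n$, against the approximation error $s\delta^2$ gives the two new terms of $\rho(s)$.

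#### 4.1.1 Comparison with related works

- Chang (2002) bounded the size of relation-free families of large Fourier coefficients. Shkredov (2008) considered families without short relations. Their bounds have order $\delta^{-2}$ for a function with constant mean. Lemma 1 below gains a factor $k$, at the price of a factor involving $\log K(g)$.
- Sanyal (2019) proved that the support of an $s$-sparse Boolean function spans a space of dimension $O(\sqrt s\log s)$. For sparse Boolean functions, the case $k=M$ of Lemma 1 is known with a better dependence on the mean (Chattopadhyay et al., 2019; Chakraborty et al., 2020). A dimension bound alone leaves a description length of about $d\sqrt s+s^{3/2}$. The intermediate values of $k$ reduce $s^{3/2}$ to $s$.
- The proof of Lemma 1 combines two classical ideas. One is to apply Bernstein's inequality to the mean of a bounded function under a tilted law; see Iyer et al. (2021) for bounds of this kind. The other is to use squares of low-degree polynomials under limited independence, as in Tietäväinen (1990).
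- Our first construction builds on the address function, which Eskenazis et al. (2023) also use for packings. The second uses Spencer (1985). Criterion (4) is the complexity regularization of Barron (1991). The proof of Proposition 2(ii) establishes a form of the $\ell_1$ quotient property (Wojtaszczyk, 2010).

### 4.2 An inequality for families without short relations

**Definition 1.** A family $\Lambda\subset\mathcal P$ is *$k$-free* if no non-empty subfamily with at most $k$ members sums to zero.

**Lemma 1.** *Let $\kappa\ge1$ be an integer and $e^{-\kappa}\le\eta\le1$. Suppose that $0\le g\le1$, $Eg\le\eta$ and $K(g)\le e^\kappa$. If $\Lambda$ is a $k$-free family of size $M$, with $32\kappa\le k\le M\le e^\kappa$, then*
$$\sum_{v\in\Lambda}|\theta_v(g)|\le\frac{C\kappa}{\log(eM/k)}\sqrt{\frac{\eta M}k}.$$

### 4.3 Entropy bound

**Lemma 2.** *Let $\kappa\ge1$ be an integer, $e^{-\kappa}\le\eta\le1$, $T\ge1$ and $\delta=\sqrt\eta/T$. Then*
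$$\log\big|\{g^{S,\delta}:g\in\mathcal G(\kappa,\eta),\ |S|\le e^\kappa\}\big|\le C\big(d\kappa T+\kappa^2T^2\log(e\kappa)\big).$$

Theorem 2 uses only $\eta=1$. The other values of $\eta$ allow us to count sparse Boolean functions.

**Corollary 2.** *Let $\mathcal C_s$ be the set of functions $f:\{-1,1\}^d\to\{0,1\}$ with $|S_f|\le s$. For $1\le s\le2^{d/2}$,*
$$c(d\sqrt s+s)\le\log|\mathcal C_s|\le C\big(d\sqrt s\log^2(es)+s\log^4(es)\big).$$

For comparison, Haviv and Regev (2015) note the bound $O(ds)$, which Sanyal's theorem improves to $O((d\sqrt s+s^{3/2})\log s)$. The constants in this section are absolute, and the proofs are in Section 8.

## 5 Proof of Theorem 1

### 5.1 Intermediate lemmas

The first lemma is a version of Fano's method that covers both norms.

**Lemma 3.** *Let $\mathcal M$ be a class of functions bounded by one. Assume that it contains the constants in $[-1,1]$ and is stable under multiplication by numbers in $[0,1]$. Then $R_2(\mathcal M)$ and $R_n(\mathcal M)$ are at least $c/n$.*

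*Suppose also that $g,g'$ are independent copies of a random element of $\mathcal M$ with finitely many values, and that*
$$\|g\|_2^2\le u,\qquad P(\|g-g'\|_2^2\le u/2)\le e^{-H}.$$
*Then both minimax risks are at least $c\min(u,H/n)$.*

*Proof.* Let $P_m$ be the law of the data. If $Z$ has density $\pi_\alpha$ and standard deviation $\sigma_\alpha$, the Kullback–Leibler divergence of $\varepsilon+t$ from $\varepsilon$ is $E|Z+\sigma_\alpha t|^\alpha-E|Z|^\alpha$. By symmetry and Taylor's formula, this is at most $C_\alpha t^2$ for $|t|\le1$. Hence
$$\mathrm{KL}(P_m,P_0)\le C_\alpha n\|m\|_2^2.$$
The two-point method with the constants $0$ and $c/\sqrt n$ gives the first claim.

For the second, put $h=\min(H,nu/64)$. By the first claim we may assume $h\ge16$. Take $m=ag$, where $a^2=c_0h/(nu)$ and $c_0\le1$ is a small constant. Let $\|\cdot\|$ be either norm, let $\bar f$ be an estimator, and consider the event
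$$\mathcal E=\{\|\bar f-ag\|^2\le a^2u/16\}.$$
Let $p$ be its probability when the data follow $P_{ag}$. Let $q$ be its probability when the data follow $P_0$, independently of $g$.

If $\mathcal E$ holds for both $g$ and $g'$ with the same data, then $\|g-g'\|^2\le u/4$. Conditioning on the data and using Jensen's inequality,
$$q^2\le P(\|g-g'\|^2\le u/4)\le e^{-H}+e^{-nu/64}\le2e^{-h}.$$
For the empirical norm, the term $e^{-nu/64}$ is the multiplicative Chernoff bound for the variables $(g-g')^2(X_i)/4\in[0,1]$, when their mean exceeds $u/8$.

Thus $\log(1/q)\ge h/3$. The data-processing inequality gives $p\log(1/q)\le C_\alpha c_0h+\log2$, so $p\le1/2$ for small $c_0$. The average risk is then at least $a^2u/32=c_0h/(32n)$. $\square$

**Lemma 4** (Spencer, 1985). *For every $N\times s$ matrix $(a_{xi})$ with entries in $[-1,1]$ and $N\ge s$, there are signs $\zeta_1,\dots,\zeta_s$ such that $\max_x|\sum_i\zeta_ia_{xi}|\le C\sqrt{s\log(2N/s)}$.*

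We also use an elementary bound. Draw one group uniformly and independently from each of $r$ disjoint families of size $N\ge8$. For two independent such draws,
$$P(\text{the draws agree in more than }r/2\text{ places})\le2^rN^{-r/2}\le N^{-r/6}. \tag{5}$$

### 5.2 The two constructions

If $d<12$, then $\rho(s)\le C/n$ and the first claim of Lemma 3 suffices. Assume $d\ge12$.

**First construction.** Fix an integer $1\le M\le s$. Let $A=2^h$ be the largest power of two with $A^2M\le s$, so that $A\ge\frac12\sqrt{s/M}$. Write $x=(y,z)$, with $y\in\{-1,1\}^h$.

Among the non-empty subsets of the last $d-h$ coordinates, choose disjoint families $W_{b,i}$, indexed by $b\in\{-1,1\}^h$ and $1\le i\le M$, each of size
$$N=\Big\lfloor\frac{2^{d-h}-1}{AM}\Big\rfloor\ge2^{d/2}-2\ge2^{d/2-1}.$$
Draw $w(b,i)\in W_{b,i}$ uniformly and independently, and set
$$g(y,z)=\frac1M\sum_b\mathbf 1_{\{y=b\}}\sum_{i=1}^M\chi_{w(b,i)}(z). \tag{6}$$
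Then $|g|\le1$. Each indicator has $A$ non-zero coefficients, so $|S_g|\le A^2M\le s$.

By orthogonality, $\|g\|_2^2=1/M$. Each place where two draws differ contributes $2/(AM^2)$ to $\|g-g'\|_2^2$. By (5), Lemma 3 applies with $u=1/M$ and $H=AM\log(N)/6$. Both minimax risks are therefore at least
$$c\min\big(1/M,\ d\sqrt{sM}/n\big).$$
The two terms are equal at $M_*=(n/(d\sqrt s))^{2/3}$. Take $M=1$ if $M_*<1$, $M=s$ if $M_*>s$, and $M=\lfloor M_*\rfloor$ otherwise. This gives the lower bound
$$c\min\{1,\ sd/n,\ s^{1/3}(d/n)^{2/3}\}. \tag{7}$$

**Second construction.** Fix an integer $3\le j\le d/3$, and let $J=\lceil\log_2s\rceil+j+1\le d$. Choose disjoint families $W_1,\dots,W_s$, each consisting of $2^j$ non-empty subsets of $\{1,\dots,J\}$. Draw $w_i\in W_i$ uniformly and independently.

For each draw, apply Lemma 4 to the $2^J\times s$ matrix $(\chi_{w_i}(x))$. Since $2^J/s\le2^{j+2}$, there are signs $\zeta_i$ such that
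$$g=\frac1{C_0\sqrt{sj}}\sum_{i=1}^s\zeta_i\chi_{w_i}$$
is bounded by one, where $C_0$ is absolute. Thus $g\in\mathcal B_s$ and $\|g\|_2^2=u:=1/(C_0^2j)$.

Whatever the signs, each place where two draws differ contributes $2u/s$ to $\|g-g'\|_2^2$. By (5) and Lemma 3, both risks are at least $c\min(1/j,sj/n)$. Taking the admissible $j$ closest to $\sqrt{n/s}$ gives
$$c\min\{1,\ sd/n,\ \sqrt{s/n}\}. \tag{8}$$
The larger of (7) and (8) is at least $c\rho(s)$. $\square$

## 6 Proof of Theorem 2

**Step 1: selection among the nets.** Put $\xi=1/(8\tau^2)$. For $|g|\le1$, set $h=g-m$ and
$$\Gamma(g)=n\|Y-g\|_n^2-\sum_i\varepsilon_i^2=\sum_i\big(h(X_i)^2-2\varepsilon_ih(X_i)\big).$$
Integrating first with respect to $\varepsilon$, and then using $e^{-t}\le1-t/2$ on $[0,1]$, we get
$$E\exp\big(-\tfrac34\xi h(X)^2+2\xi\varepsilon h(X)\big)\le E\exp\big(-\tfrac12\xi h(X)^2\big)\le\exp\big(-\tfrac14\xi\|h\|_2^2\big).$$
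Consequently,
$$E\exp\Big(\frac{\xi n}4\big(\|h\|_2^2+\|h\|_n^2\big)-\xi\Gamma(g)\Big)\le1.$$

Sum this inequality over all nets $\mathcal N$ and all $g\in\mathcal N$, with weights $1/|\mathcal N|$. There are at most $2dn2^d$ nets. Keep only the term selected by (4), and apply Jensen's inequality. The selected pair minimizes $\xi\Gamma(g)+\log|\mathcal N|$, and $E\Gamma(g)=n\|g-m\|_2^2$ for fixed $g$. Hence, for every net $\mathcal N$ and every $g\in\mathcal N$,
$$E\big(\|\widetilde f-m\|_2^2+\|\widetilde f-m\|_n^2\big)\le4\|g-m\|_2^2+\frac Cn\big(\log|\mathcal N|+d+\log n\big). \tag{9}$$

**Step 2: choice of a net.** Take $s$ and $\kappa$ as in the theorem. Then $s\le e^\kappa$, and $\kappa\le2d$ by (3). The choice $g_\pm=(1\pm m)/2$ shows that $m\in\mathcal G(\kappa,1)$.

If $|S_f|\le s$, the function $g=[m^{S_f,1/T}]$ belongs to $\mathcal N(s,\kappa,T)$. Truncation cannot increase the distance to $m$, so
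$$\|g-m\|_2^2\le\|m-f\|_2^2+2s/T^2. \tag{10}$$

The first bound in the minimum follows from $|\widetilde f-m|\le2$. The second follows from (9) and (10) with $T=n$, because $|\mathcal N(s,\kappa,n)|\le(2^d(2n+1))^{s+1}$.

For the third, let
$$T_*=\min\Big\{\Big(\frac{sn}{\kappa d}\Big)^{1/3},\Big(\frac{sn}{\kappa^2\log(e\kappa)}\Big)^{1/4}\Big\},\qquad r=\frac s{T_*^2}=\max\Big\{s^{1/3}\Big(\frac{\kappa d}n\Big)^{2/3},\ \kappa\sqrt{\frac{s\log(e\kappa)}n}\Big\}.$$
We may assume $r\le1$, which implies $1\le T_*\le n$. For $T=\lfloor T_*\rfloor$, we have $s/T^2\le4r$, and Lemma 2 gives $\log|\mathcal N(s,\kappa,T)|\le Cnr$. Also $d+\log n\le2nr$. Substituting in (9) and (10) completes the proof. $\square$

## 7 Proofs of Propositions 1 and 2

### 7.1 Proof of Proposition 1

The class $\mathcal B_s'$ satisfies the assumptions of Lemma 3, and we may again assume $d\ge12$. Draw $w_1,\dots,w_s$ uniformly and independently from disjoint families of a common size $N\ge2^{d/2-1}$. Put
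$$u=\frac1{12+2\log n},\qquad f=\sqrt{\frac us}\sum_{i=1}^s\zeta_i\chi_{w_i}.$$
For independent uniform signs $\zeta_i$, Hoeffding's inequality gives, at every $x$,
$$E_\zeta(|f(x)|-1)_+^2\le\int_0^\infty4te^{-(1+t^2)/(2u)}\,dt=4ue^{-1/(2u)}\le\frac u{100n}.$$
For each draw we can therefore fix signs such that $g=[f]$ satisfies $\|g-f\|_2^2\le u/(100n)$. Then $g\in\mathcal B_s'$ and $\|g\|_2^2\le u$.

If two draws differ in at least $s/2$ places, then $\|f-f'\|_2\ge\sqrt u$, so $\|g-g'\|_2^2\ge0.64u$. By (5), Lemma 3 applies with $H=csd$. $\square$

### 7.2 Proof of Proposition 2

Let $h\ge1$ be the largest integer with $4^h\le s+1$, and set
$$b(x)=\prod_{i=1}^h\frac{1+x_{2i-1}+x_{2i}-x_{2i-1}x_{2i}}2.$$
This function takes values in $\{-1,1\}$. It has $4^h$ non-zero coefficients, including the constant, all of modulus $2^{-h}\le2/\sqrt s$. In particular $b\in\mathcal B_s$.

**(i)** Put $r=\sqrt{d/n}\le1/4$ and $m=\min(1,2^hr)\,b$, so that $|\theta_v(m)|\le r$ for all $v$. By Hoeffding's inequality and a union bound, the following hold for all $v\subset\{1,\dots,d\}$ with probability at least $1-6e^{-d/12}$:
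$$|\langle m,\chi_v\rangle_n-\theta_v(m)|\le\tfrac54r,\qquad|\langle1,\chi_v\rangle_n-E\chi_v|\le\tfrac54r,\qquad|\langle\varepsilon,\chi_v\rangle_n|\le\tfrac54r\|\varepsilon\|_n.$$
For the last inequality we condition on the design and on the $|\varepsilon_i|$. By Chebyshev's inequality, $\|\varepsilon\|_n\le1.1$ with probability at least $1-C/n$.

On these events $|\langle Y,\chi_v\rangle_n|\le\frac{29}8r$ for all $v$. Writing $\bar Y$ for the sample mean, we obtain for $v\in\mathcal P$
$$|\langle Y-\bar Y,\chi_v\rangle_n|\le\tfrac{29}8r\big(1+\tfrac54r\big)<5r\le\lambda/2.$$
Expanding the square shows that $\mathcal L(f)>\mathcal L(\bar Y)$ whenever $S_f\ne\emptyset$. So $\widehat f_\lambda$ is constant, and its squared error is at least $\operatorname{var}(m(X))\ge\frac3{16}\min(1,sd/n)$.

**(ii)** Take $m=b$. We construct an interpolant of the data with a small penalty.

Let $d'=\lfloor d/2\rfloor$ and $\ell=\lfloor d/(10\log_2n)\rfloor\ge1$. Restrict the design points to their first $d'$ coordinates. The probability that some non-empty set of at most $2\ell$ of these points has coordinatewise product $(1,\dots,1)$ is at most $n^{2\ell}2^{-d'}\le1/n$.

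Fix a design outside this event. For a uniform random subset $v$ of $\{1,\dots,d'\}$, the variables $\chi_v(X_i)$ are then $2\ell$-wise independent uniform signs. With fully independent signs $\zeta_i$, every $a\in\mathbb R^n$ satisfies
$$\max_v\Big|\sum_ia_i\chi_v(X_i)\Big|\ge\Big\|\sum_i|a_i|\zeta_i\Big\|_{L^{2\ell}}\ge\frac{\sum_i|a_i|}n\Big\|\sum_i\zeta_i\Big\|_{L^{2\ell}}\ge\frac12\sqrt{\frac\ell n}\sum_i|a_i|.$$
The second inequality follows by averaging over permutations. The third follows from $E(\sum_i\zeta_i)^{2\ell}\ge\binom n\ell(2\ell)!/2^\ell\ge(n\ell/4)^\ell$.

By duality, every vector in $[-B,B]^n$ is interpolated by a function $g$ of the first $d'$ inputs with $K(g)\le2B\sqrt{n/\ell}$. With probability at least $1-1/n$, we have $\max_i|Y_i|\le B:=C\sqrt{\log n}$. For this $B$, the assumption on $sd$ gives $2B\sqrt{n/\ell}\le\sqrt s/16$.

For each subset $w$ of the remaining inputs, let $g_w$ be such an interpolant of $(Y_i\chi_w(X_i))_i$. Set $g=2^{-(d-d')}\sum_w\chi_wg_w$. This function interpolates the data and satisfies $K(g)\le\sqrt s/16$. Its coefficients have modulus at most $2^{-d/2}\sqrt s\le1$, so $g\in\mathcal F$.

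For every $\lambda>0$, the inequality $\mathcal L(\widehat f_\lambda)\le\mathcal L(g)$ now gives $\sum_{v\in\mathcal P}|\theta_v(\widehat f_\lambda)|\le\sqrt s/16$. The assumptions also imply $s\ge16$. Therefore
$$\|\widehat f_\lambda-b\|_2^2\ge\sum_{v\in S_b}\big(\theta_v(b)^2-2|\theta_v(b)\theta_v(\widehat f_\lambda)|\big)\ge1-\frac4s-\frac4{\sqrt s}\cdot\frac{\sqrt s}{16}\ge\frac12.\qquad\square$$

## 8 Proofs of Section 4

### 8.1 Proof of Lemma 1

For $v\in\Lambda$, let $y_v=\pm\chi_v$, with the sign chosen so that $E(gy_v)=|\theta_v(g)|$. For $U\subset\Lambda$, put $y_U=\prod_{v\in U}y_v$. Set
$$\ell=\lfloor k/4\rfloor\ge8\kappa,\qquad L=\log(eM/k)\in[1,2\kappa].$$
Since $\Lambda$ is $k$-free, the functions $y_U$ with $|U|\le2\ell$ are, up to sign, distinct elements of the basis $(\chi_v)$. The numbers $a_j=\sum_{|U|=j}E(gy_U)$ thus satisfy
$$a_0\le\eta,\qquad a_1=\sum_{v\in\Lambda}|\theta_v(g)|,\qquad\sum_{j=0}^{2\ell}|a_j|\le e^\kappa. \tag{11}$$

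**Step 1: a non-negative weight.** For $|z|\le z_0:=\sqrt{\ell/(16M)}$, define
$$\Phi_z=(1+z^2)^{-M}\Big(\sum_{|V|\le\ell}z^{|V|}y_V\Big)^2,$$
where $V$ runs over subfamilies of $\Lambda$. By orthogonality, $E\Phi_z=(1+z^2)^{-M}\sum_{j\le\ell}\binom Mjz^{2j}\le1$. Hence
$$0\le E(g\Phi_z)\le1. \tag{12}$$

**Step 2: expansion of the weight.** Fix $U$ with $|U|=j$. The pairs $(V,V')$ with symmetric difference $U$ are exactly
$$V=W\cup U_1,\qquad V'=W\cup(U\setminus U_1),\qquad\text{with }U_1\subset U,\ W\subset\Lambda\setminus U.$$
Such a pair contributes $z^{j+2|W|}y_U$ to the square, provided that $|W|+\max(|U_1|,j-|U_1|)\le\ell$. The coefficient of $y_U$ in $\Phi_z$ is therefore $t^jp_j(z)$, where
$$t=\frac{2z}{1+z^2},\qquad p_j(z)=P\big(N_1+\max(N_2,j-N_2)\le\ell\big).$$
Here $N_1$ and $N_2$ are independent binomial variables with parameters $(M-j,\,z^2/(1+z^2))$ and $(j,1/2)$. Thus
$$E(g\Phi_z)=\sum_{j=0}^{2\ell}a_jp_j(z)t^j. \tag{13}$$
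For $j\le\ell/2$, the exponential Markov inequality gives
$$1-p_j(z)\le P(N_1>\ell/2)\le\exp\big(-\ell/2+(e-1)Mz^2\big)\le e^{-\ell/4}\le e^{-2\kappa}. \tag{14}$$

**Step 3: reduction to a polynomial of low degree.** As $z$ varies, $t$ covers $[-t_0,t_0]$, where $z_0\le t_0\le2z_0$. In particular,
$$c\sqrt{k/M}\le t_0\le\tfrac14\sqrt{k/M}\le e^{-L/2}.$$
Let $D=\lceil4\kappa/L\rceil$. Then $D\le4\kappa\le\ell/2$, $D\le6\kappa/L$ and $t_0^D\le e^{-2\kappa}$.

In (13), replace $p_j(z)$ by one for $j\le D$ and delete the terms with $j>D$. By (11) and (14), the total change is at most $e^\kappa e^{-2\kappa}\le\eta$. By (12), the polynomial
$$q(t)=\eta+\sum_{j=0}^Da_jt^j$$
takes values in $[0,3]$ on $[-t_0,t_0]$. Moreover $q(0)\le2\eta$ and $q'(0)=a_1$.

**Step 4: conclusion.** The Bernstein–Szegő inequality states that a real trigonometric polynomial $Q$ of degree at most $D$ with $|Q|\le1$ satisfies $Q'^2\le D^2(1-Q^2)$ (Borwein and Erdélyi, 1995, Section 5.1). Apply it at $\varphi=0$ to $Q(\varphi)=\frac23q(t_0\sin\varphi)-1$. This gives
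$$t_0^2a_1^2\le D^2q(0)(3-q(0))\le6D^2\eta.$$
The bounds on $D$ and $t_0$ finish the proof. $\square$

### 8.2 Proof of Lemma 2

Let $A\subset\mathcal P$ be the support of $g^{S,\delta}$. Every $v\in A$ satisfies $|\theta_v(g)|\ge\delta$. Since $\|g\|_2^2\le E(g_++g_-)\le2\eta$, we have $|A|\le\min(2T^2,e^\kappa)$.

Given $A$, the function $g^{S,\delta}$ is determined by $|A|+1$ integers whose squares sum to at most $2T^2$. The number of choices is at most
$$e^{2T^2}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^{|A|+1}\le e^{CT^2}.$$
It remains to count the possible sets $A$.

**Step 1: nested families.** Put $\Lambda_{-1}=A$ and $k_i=32\kappa\,2^i$ for $i\ge0$. Let $\Lambda_i$ be a maximal $k_i$-free subfamily of $\Lambda_{i-1}$, and write $M_i=|\Lambda_i|$. Stop at the first index $I\ge0$ with $M_I\le k_I$. Since $|A|\le e^\kappa$, we have $I\le3\kappa$. By maximality,
$$\text{every member of }\Lambda_{i-1}\text{ is a sum of at most }k_i\text{ members of }\Lambda_i. \tag{15}$$

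For $0\le i<I$, let $L_i=\log(eM_i/k_i)$. Apply Lemma 1 to $g_+$ and to $g_-$, and use $\delta M_i\le\sum_{v\in\Lambda_i}|\theta_v(g)|$. We obtain
$$M_ik_iL_i^2\le J^2,\qquad J:=C_1\kappa T, \tag{16}$$
for an absolute constant $C_1\ge32$.

If $I\ge1$, then (16) and $M_{I-1}>k_{I-1}$ give $k_{I-1}\le J$. Hence $M_I\le k_I\le2J$, and this also holds when $I=0$. Finally, for $0\le i<I$ we have $M_i\ge M_{I-1}>2^{I-1-i}k_i$, so
$$L_i\ge1+(I-1-i)\log2. \tag{17}$$

**Step 2: counting from the smallest family upward.** There are at most $e^{C\kappa^2}$ choices for $(I,M_{-1},\dots,M_I)$. Fix one. The family $\Lambda_I$ has at most $2^{2Jd}$ possible values.

Suppose that $\Lambda_{i+1}$ is known, with $0\le i<I$. By (15), each member of $\Lambda_i$ lies in a known set of size at most
$$\sum_{j\le2k_i}\binom{2M_i}j\le\Big(\frac{eM_i}{k_i}\Big)^{2k_i}=e^{2k_iL_i}.$$
By (16), the logarithm of the number of choices for $\Lambda_i$ is at most $2M_ik_iL_i\le2J^2/L_i$. By (17) and $I\le3\kappa$, these quantities sum to at most $CJ^2\log(e\kappa)$.

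Given $\Lambda_0$, property (15) leaves at most $(1+e^\kappa)^{k_0|A|}\le e^{C\kappa^2T^2}$ choices for $A$. Adding the logarithms of all these counts proves the lemma. $\square$

### 8.3 Proof of Corollary 2

For the lower bound we may assume $d\ge12$. The functions $(1+g)/2$, with $g$ given by (6) and $M=1$, provide $\exp(cd\sqrt s)$ members of $\mathcal C_s$. The Boolean functions of the first $\lfloor\log_2(s+1)\rfloor$ inputs provide at least $2^{s/2}$ members.

For the upper bound, note that distinct $f,f'\in\mathcal C_s$ satisfy
$$1\le K(f-f')\le(2s+1)E|f-f'|=(2s+1)\|f-f'\|_2^2. \tag{18}$$
Let $\kappa=\lceil\log(2s+1)\rceil$ and $T=4\sqrt{2s+1}$. Fix $f_0\in\mathcal C_s$ and $1/(2s+1)\le\eta\le1$. If $f\in\mathcal C_s$ and $\|f-f_0\|_2^2\le\eta$, then (3) shows that
$$f-f_0=f(1-f_0)-f_0(1-f)\in\mathcal G(\kappa,\eta).$$
This difference has at most $2s\le e^\kappa$ active groups. Rounding its coefficients with step $\sqrt\eta/T$ moves it by at most $\sqrt\eta/4$. Two such functions with the same rounding are therefore within distance $\sqrt\eta/2$.

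By Lemma 2, every ball of radius $\sqrt\eta$ in $\mathcal C_s$ is covered by at most
$$\exp\big(C(d\kappa\sqrt s+s\kappa^2\log(e\kappa))\big)$$
balls of half that radius, with centers in $\mathcal C_s$. Start from $\eta=1$, where one ball contains the whole class. After at most $C\kappa$ halvings, the balls are singletons by (18). Multiplying the covering numbers gives the result. $\square$
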